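# Statistics of S-matrix poles in an individual chaotic map: the few-channel power law at polynomially small widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the broad resonances of a fixed quantum chaotic system with $M$ open channels obey a random matrix law. The system is a strongly hyperbolic kicked cat map, quantized in dimension $N$ and opened at $M$ position states with perfect or nearly perfect coupling. Its kick potentials have high but finite smoothness, do not depend on $N$, and must avoid a null set of a Gaussian measure. For widths between $N^{-c}$ and $N^{-\epsilon}$, where $c>0$ is a small explicit constant, we find the asymptotic number of resonances and all their local correlations. When time-reversal symmetry is broken, the number is the one given by the Fyodorov–Sommers distribution. No ensemble average enters the result. The proof justifies the diagonal approximation up to times that are a power of $N$. Widths comparable to the level spacing are not covered.

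---

Scattering by a classically chaotic region is governed by its resonances, the poles $E_k-i\Gamma_k/2$ of the scattering matrix. They are usually described by replacing the closed system with a random matrix; see [1] for a review. For broken time-reversal symmetry (TRS) and $M$ equivalent channels of transmission $T$, Fyodorov and Sommers [2] found that the scaled widths $y=\pi\Gamma/\Delta$, with $\Delta$ the mean level spacing, have density

$$\rho(y)=\frac1{2(M-1)!\,y^2}\int_{y(\tau-1)}^{y(\tau+1)}t^Me^{-t}dt,\qquad \tau=\frac2T-1. \tag{1}$$

Near perfect coupling this density has a tail $M/2y^2$, cut off at $y\sim(\tau-1)^{-1}$. The tail causes the logarithmic divergence of the Moldauer–Simonius mean width.

Much has since been learned about the ensembles. The correlation functions for broken TRS were found in [3], the width distribution for preserved TRS in [4], and the analogues for open unitary maps in [5]. Broad resonances of random unitary matrices were related to zeros of Gaussian analytic functions in [6,7], and band matrices were treated in a sigma-model approximation in [8].

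In [2] it was also argued that such laws should describe a single chaotic system, with statistics collected along its spectrum. This has remained a heuristic. A resonance of width $\Gamma$ depends on classical orbits of duration at least $1/\Gamma$, whose number is exponential in $1/\Gamma$. Semiclassical theory keeps only pairs of identical orbits [9], or of orbits that differ by reconnections [10], and assumes that all other terms cancel. The closest rigorous results we know are Faure's trace formula for hyperbolic maps at logarithmic times [11], and the cancellations obtained by Ingremeau and Vogel [12] and by Moy [13] from random perturbations that change with $\hbar$. For fixed few-channel systems such as surfaces with cusps, Weyl laws and sum rules for the widths are known [14].

Our aim is to prove the tail of (1), including its cutoff, for almost every member of a family of chaotic maps and on a polynomial range of widths. At perfect coupling the result says that

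$$\#\{k:\Gamma_k>\Gamma\}=\frac{M}{\Gamma}\,(1+o(1)),\qquad 2N^{-c}\le\Gamma\le 2N^{-\epsilon},$$

with or without TRS. We first write the propagator as a sum over orbits, with an error small enough to survive exponentially many terms. We then show that orbits which cannot be told apart by the potential have little total weight. Finally we pass from moments to zeros.

We begin with the model [15]. Fix an even integer $K\ge10$, an integer $s\ge30$ and a period $P\in\{1,3\}$. On $\mathbb T=\mathbb R/\mathbb Z$ take potentials

$$V_l(x)=\sum_{j\ge1}j^{-s}\big(\omega_{lj}\cos2\pi jx+\omega'_{lj}\sin2\pi jx\big),\qquad l\in\mathbb Z/P\mathbb Z. \tag{2}$$

"Almost every" refers to independent standard Gaussian coefficients, for which $V_l\in C^{s-1}$. We require $\max_l\|V_l''\|_\infty<1$, an event of positive probability. The recursion

$$x_{i+1}+x_{i-1}=Kx_i+V_i'(x_i)\pmod 1 \tag{3}$$

then defines, over one period, an area-preserving Anosov map of the torus.

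Put $\mathbf e(x)=e^{2\pi ix}$ and $\mathbb T_N=N^{-1}\mathbb Z/\mathbb Z$. The quantum map on $\ell^2(\mathbb T_N)$ is $U=\mathcal FD_{P-1}\cdots\mathcal FD_0$, where

$$\mathcal F(x',x)=e^{-i\pi/4}N^{-1/2}\mathbf e(-Nxx'),\qquad D_l(x)=\mathbf e\big(N(\tfrac12Kx^2+V_l(x))\big)$$

and $D_l$ acts by multiplication. For $P=1$ the map has TRS. For $P=3$ the cyclic order of the kicks breaks it.

Fix distinct points $\bar q_1,\dots,\bar q_M\in\mathbb T$, and let $\Pi$ project on the states $q_a=\lfloor N\bar q_a\rfloor/N$. The open map with reflection amplitude $r\in[0,1)$, that is $T=1-r^2$, is

$$\mathcal U=U\big(1-(1-r)\Pi\big).$$

Write its eigenvalues as $z_k=e^{-iE_k-\eta_k}$. Then $\Gamma_k=2\eta_k$, $\Delta=2\pi/N$ and $y_k=N\eta_k$. We study scales

$$N^{-c}\le\eta\le N^{-\epsilon},\qquad c=10^{-7}/s,\qquad 0<\epsilon\le c. \tag{4}$$

The resonances can be read from the return amplitudes. With $n=Pt$, $x_0=q_a$ and $x_n=q_b$, set

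$$u_{ba}(t)=(e^{i\pi/4}\sqrt N)^{1-n}\sum_{x\in\mathbb T_N^{n-1}}\mathbf e(NS(x)),\qquad S(x)=\sum_{i=1}^{n-1}\big(\tfrac12Kx_i^2+V_i(x_i)\big)-\sum_{i=0}^{n-1}x_ix_{i+1}.$$

Then $\sqrt N\,\Pi U^t\Pi=u(t)\Phi$, where $\Phi$ is a diagonal unitary independent of $t$. For $|z|<1$,

$$\det(\mathcal U-z)=\det(U-z)\,\det\Big(r-(1-r)\sum_{t\ge1}z^t\,\Pi U^{-t}\Pi\Big).$$

Hence the conjugates $\bar z_k$ inside the unit disc are the zeros of

$$f(e^{i\theta-\eta\zeta})=\det\big(\kappa_N-F(\zeta;\theta)\Phi\big),\qquad F(\zeta;\theta)=\sqrt{2\eta}\sum_{t\ge1}u(t)e^{(i\theta-\eta\zeta)t}, \tag{5}$$

where $\kappa_N=\sqrt{2N\eta}\,r/(1-r)$. We shall compare $F$ with the centred, circularly symmetric Gaussian analytic matrix function $G$ on $\operatorname{Re}\zeta>0$ with covariance

$$\mathsf E\,G_{ab}(\zeta)\overline{G_{a'b'}(\zeta')}=\frac2{\zeta+\overline{\zeta'}}\big(\delta_{aa'}\delta_{bb'}+\delta_{P1}\delta_{ab'}\delta_{ba'}\big). \tag{6}$$

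We first collect the classical facts. Let $\mathcal V_B$ be the set of potentials with $\|V_l''\|_\infty\le1$ and $\sum_j|j|^{10}|\hat V_l(j)|\le B$. Constants $C$ may depend on $K,s,M,B$, the channel points and the order of the moment being estimated, but never on $N$ or on the lengths of orbits. Put $\lambda=K-2$ and $\Lambda=K+2$, and let $\|x\|$ denote distance to the nearest integer.

An *orbit* $\gamma$ of length $n$ is a sequence $x_0,\dots,x_n\in\mathbb T$ satisfying (3) at its interior points. A real lift solves $\nabla S=m$ for some $m\in\mathbb Z^{n-1}$. The Hessian $H_\gamma$ of $S$ is at least $K-3$, so there is exactly one solution for each $m$ and each pair of real boundary values. Set $A_\gamma=(\det H_\gamma)^{-1/2}$.

**Lemma 1.** *The following hold uniformly on $\mathcal V_B$. Sums run over orbits of length $n$ with given endpoints.*

*(a) Moving the endpoints by $d_0,d_n$ at fixed $m$ moves $x_i$ by at most $|d_0|\lambda^{-i}+|d_n|\lambda^{i-n}$, and changes $\log A_\gamma$ by at most $C(|d_0|+|d_n|)$. Two orbits with the same endpoints that stay within $\epsilon_0=1/(10K)$ of each other coincide.*

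*(b) There are at most $\Lambda^n$ orbits, $A_\gamma^2\le\lambda^{1-n}$, and $\sum A_\gamma^2\le C$. For $n=Pt$ we have $\sum A_\gamma^2=1+O(e^{-c_0n})$ with some $c_0>0$.*

*(c) Let $g=\sum_{i=1}^{n-R}e_ix_i$ with integers $e_i$ and $0<\sum|e_i|\le4$. For every $x_*$, the orbits with $\|g-x_*\|\le2\lambda^{-R}$ have $\sum A_\gamma^2\le C\lambda^{-R}$.*

*Apart from the last claim of (b), these statements apply to any segment of the kick sequence, read in either direction.*

*Proof.* At fixed $x_0$, the derivatives $J_i=\partial x_i/\partial x_1$ satisfy $J_{i+1}=(K+V_i''(x_i))J_i-J_{i-1}$. Hence $J_{i+1}\ge\lambda J_i$ and $J_n=\det H_\gamma$. The difference of two solutions obeys a recursion of the same form, which gives the displacement bound. The bound on $\log A_\gamma$ follows from $H_\gamma\ge1$ and the bound on $V'''$. Two $\epsilon_0$-close orbits have lifts with the same $m$, so they coincide.

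Orbits correspond to classes in $\mathbb Z^{n-1}/H_0\mathbb Z^{n-1}$, where $H_0$ is the Hessian for $V=0$. Their number is $\det H_0\le\Lambda^n$. The sum $\sum A_\gamma^2$ is the density of $x_n$ when $x_1$ is uniform on $\mathbb T$. By (a) its logarithm is uniformly Lipschitz, so it is bounded.

For the sum rule of Hannay and Ozorio de Almeida [9] we use the following standard theorem [16]. Under a smooth area-preserving Anosov map of the torus, a smooth density on a curve in the unstable cone equidistributes exponentially fast against $C^1$ functions, with constants locally uniform in the map and the curve. Apply this to the circles $\{x_0=q\}$ and the compact family $\mathcal V_B$. The Lipschitz bound turns weak convergence of the density into uniform convergence at an exponential rate.

For (c), attach to each orbit the interval of values of $x_1$ on which the lifted $x_n$ moves by less than $1/2$. These intervals are disjoint and have lengths comparable to $A_\gamma^2$. On each of them $g$ changes by at most $4\lambda^{-R}$. It therefore suffices to bound the measure of $\{x_1:\|g-x_*\|\le6\lambda^{-R}\}$. If $i$ is the largest index with $e_i\ne0$, then $J_i/2\le|g'|\le4J_i$, because $\lambda\ge8$. On an interval where $x_i$ increases by one, $J_i$ varies by a bounded factor, so the set has relative measure $O(\lambda^{-R})$ there. ∎

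We turn to the quantum amplitudes. Set

$$L=N^{2c},\qquad \nu=N^{1/(10s)}.$$

Since $|u_{ba}(t)|\le\sqrt N$, the terms $t>L$ in (5) are negligible when $\operatorname{Re}\zeta$ is bounded below. Next, delete the frequencies above $N^{0.1}$ in (2). Almost surely this changes $V_l$ by $O(N^{-2.8})$. By unitarity it changes $u(t)$ by $O(tN^{-1.3})$, and $F$ by $O(N^{-1})$. This step must come before the expansion in orbits: it makes the action analytic, and analyticity gives exponentially small remainders.

For $j\le\nu$, write each coefficient as $(1-\epsilon_j^2)^{1/2}\omega^\flat+\epsilon_j\omega^\sharp$, with independent standard Gaussians and $\epsilon_j=N^{-3/4}j^s$. The truncated potentials become

$$V_l^\flat+N^{-3/4}W_l,\qquad W_l(x)=\sum_{j\le\nu}\big(\omega^\sharp_{lj}\cos2\pi jx+\omega'^{\,\sharp}_{lj}\sin2\pi jx\big),$$

with $W$ independent of $V^\flat$. For almost every admissible $V$ there is a $B$ such that $V^\flat\in\mathcal V_B$ for all large $N$. We condition on such a $V^\flat$. In Lemmas 2–4, orbits are those of $V^\flat$, $u$ refers to the truncated potentials, and $\mathbb E$ and $\|\cdot\|_p$ refer to $W$.

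Call two orbits *equivalent* if they are equal or, when $P=1$, reverses of each other. For a tuple $\boldsymbol\gamma$ of orbits between channel points, let $|\boldsymbol\gamma|$ be the number of orbits and $A_{\boldsymbol\gamma}=\prod A_\gamma$. For two tuples, let $\mu_l$ be the counting measure of the interior points $x_i$ of $\boldsymbol\gamma$ with $i\equiv l\pmod P$, minus the same measure for $\boldsymbol\gamma'$.

**Lemma 2.** *For $t\le L$ there are random amplitudes $I_\gamma$, equal on equivalent orbits, such that for every fixed $p$*

$$\Big\|u_{ba}(t)-\sum_\gamma I_\gamma\Big\|_p\le Ce^{-N^{0.05}},\qquad \Big\|\max_\gamma\big|\,|I_\gamma|/A_\gamma-1\big|\Big\|_p\le CN^{-0.1}. \tag{7}$$

*For tuples of fixed size,*

$$\Big|\mathbb E\prod_{\gamma\in\boldsymbol\gamma}I_\gamma\prod_{\gamma'\in\boldsymbol\gamma'}\overline{I_{\gamma'}}\Big|\le CA_{\boldsymbol\gamma}A_{\boldsymbol\gamma'}\exp\Big(-N^{1/2}\sum_l\sum_{1\le j\le\nu}|\hat\mu_l(j)|^2\Big). \tag{8}$$

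*Proof.* Let $d=Pt-1$. Poisson summation, used for these maps in [15], gives the exact formula

$$u_{ba}(t)=\sum_{m\in\mathbb Z^d/H_0\mathbb Z^d}(e^{-i\pi/4}\sqrt N)^d\int_{\mathbb R^d}\mathbf e\big(N(S(x)-m\cdot x)\big)\,dx, \tag{9}$$

where the integrals are limits of Gaussian-damped ones. To check it, expand $\mathbf e(N\sum V_i(x_i))$ in its absolutely convergent Fourier series. For each mode the integral is a Fresnel integral, and (9) becomes the reciprocity law for Gauss sums of the even form $H_0$ [17].

Let $\Sigma=S^\flat-m\cdot x$, with critical point $x^\gamma$. Deform the contour to

$$x=x^\gamma+\xi+i\chi,\qquad \chi=\xi\min(1,N^{-0.1}/|\xi|),\qquad \xi\in\mathbb R^d.$$

The third derivatives of $V^\flat$ are bounded for $|\operatorname{Im}x_i|\le N^{-0.1}$. Convexity therefore gives

$$\operatorname{Im}\Sigma(x)=\chi\cdot\nabla\Sigma(x^\gamma+\xi)+O(|\chi|^3)\ge|\chi||\xi|.$$

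The Jacobian is at most $2^{d/2}$. The remaining factor $\mathbf e(N^{1/4}\sum W_i(x_i))$ is the exponential of a Gaussian variable, and its $L^p$ norm is at most $\exp(CN^{1/2}\nu^3d|\chi|^2)$. This is absorbed by $e^{-2\pi N|\chi||\xi|}$. The region $|\xi|>N^{-0.45}$ thus contributes at most $N^{Cd}e^{-N^{0.1}}$ in $L^p$, even after summation over $m$. Define $I_\gamma$ as the integral over $|\xi|\le N^{-0.45}$. This definition respects reversal when $P=1$, and it gives the first bound in (7).

In the remaining region $x-x^\gamma=(1+i)\xi$. The quadratic part of $\mathbf e(N\Sigma)$ is a positive Gaussian, and the cubic remainder in its exponent is $O(N^{-0.35})$. Hence

$$I_\gamma=A_\gamma\,\mathbf e\big(N\Sigma(x^\gamma)\big)\int\mathbf e\Big(N^{1/4}\sum_iW_i(x_i)\Big)\,\pi_\gamma(d\xi), \tag{10}$$

where $\pi_\gamma$ does not depend on $W$ and is within $CN^{-0.35}$ of a probability measure in total variation. On its support the exponent in (10) varies by at most $CN^{-0.2}\sqrt d\,\nu^2\max|\omega^\sharp|$, uniformly in $\gamma$. This proves the second bound in (7).

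Now average a product of the integrals (10) and their conjugates over $W$. The integrand becomes $\exp(-2\pi^2X\cdot X)$. Here the vector $X$ lists the sums $N^{1/4}\sum\pm\cos2\pi jx_i$ and $N^{1/4}\sum\pm\sin2\pi jx_i$ for all $l$ and $j\le\nu$. It differs from its real value $X_0$ on the orbits by at most $CN^{-0.2}\nu^{3/2}L\le1$. So $\operatorname{Re}X\cdot X\ge|X_0|^2/2-3$, which gives (8). ∎

Call $\boldsymbol\gamma,\boldsymbol\gamma'$ *matched* if $|\hat\mu_l(j)|\le N^{-1/8}$ for all $l$ and $1\le j\le\nu$. There are at most $e^{CL}$ pairs of tuples, so by (8) the unmatched pairs are negligible in total.

For a matched pair there is a bijection between the interior points of the two tuples which preserves $l$ and moves each point by at most

$$\delta=\nu^{-1/4}.$$

To see this, join points of class $l$ whose distance is at most $2\nu^{-1/2}$. Each cluster has diameter at most $CL\nu^{-1/2}\le\delta$. Choose $0\le\psi\le1$ equal to one on a given cluster and zero on the others, with $\int\psi\le CL\nu^{-1/2}$ and $\int|\psi''|\le C\nu^{1/2}$. Splitting its Fourier series at $\nu$ gives

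$$|\mu_l(\psi)|\le CL^2\nu^{-1/2}+2\nu N^{-1/8}=o(1).$$

Since $\mu_l(\psi)$ is an integer, the cluster contains equally many points of both tuples.

The main task is to bound the weight of matched pairs that are not simply equal. Put

$$R=\big\lfloor\tfrac12\log_\Lambda(1/\delta)\big\rfloor,\qquad \sigma=\lambda^{-R},\qquad\text{so that}\quad \delta^{1/2}\le\sigma\le C\delta^{1/4}.$$

An orbit is *long* if $100R\le n\le PL$. Divide its interior times into consecutive blocks of $R$ steps, the last possibly shorter. A *relation* in a tuple is an inequality

$$\|x_{v_1}+x_{v_2}-x_{v_3}-x_{v_4}\|\le\sigma,$$

where each $v_i$ labels an interior point of the tuple or a channel point, and repetitions are allowed. An interior point is *special* if it has nonzero net coefficient in some relation. Let $k(\boldsymbol\gamma)$ be the number of blocks containing a special point.

**Lemma 3.** *Consider tuples of long orbits with given size, lengths and endpoints. For large $N$ and all $k\ge1$,*

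$$\sum_{k(\boldsymbol\gamma)\ge k}A_{\boldsymbol\gamma}^2\le C\sigma^{k/800}.$$

*Proof.* In each of $k$ special blocks choose a special point and a relation for it. Say that two choices conflict if a point of one relation lies on the same orbit as the other's chosen point and within $20R$ steps of it. One relation comes that close to at most $172$ blocks. The conflict graph therefore has average degree at most $344$, and it contains an independent set of size $h=\lceil k/400\rceil$. There are at most $(CL^4)^h$ ways to specify these $h$ relations and their chosen points. Fix one such way.

For each chosen point $v$, select $w\in\{2R,4R,6R,8R\}$ so that no point of its relation is at a time distance in $(w-R,w+R)$ from $v$. This is possible because the relation has at most three other points. Cut the orbit at those of the times $v\pm w$ that are interior, and call the piece containing $v$ its window. The windows are disjoint, and each has at least one cut end because the orbit is long. Every interior point of a selected relation is at least $R$ steps from all cuts and lies in no other relation's window.

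Round the positions at the cuts to multiples of $\epsilon_0/4$. Replace each piece by the solution with the same $m$ and the rounded boundary values. By Lemma 1(a) this replacement is injective, and the selected relations still hold with tolerance $2\sigma$. Moreover

$$A_{\boldsymbol\gamma}^2\le C^h\prod_{\text{pieces}}A^2,$$

by Lemma 1(a) and because Schur complements of $H_\gamma$ are at least $1$.

There are at most $C^h$ choices of rounded values. Given these, we sum over the pieces independently, taking the windows first. Each window has its own relation, in which $v$ has nonzero coefficient and all points outside the window are fixed. Lemma 1(c), applied in the direction of a cut end, bounds its contribution by $C\sigma$. Every other piece contributes at most $C$. The total is at most $C(CL^4\sigma)^h\le C\sigma^{h/2}$. ∎

Call a pair of nonempty tuples *irreducible* if no orbit of one is equivalent to an orbit of the other.

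**Lemma 4.** *For tuples of long orbits of fixed sizes, summed over all lengths and endpoints,*

$$\sum_{\text{irreducible, matched}}A_{\boldsymbol\gamma}A_{\boldsymbol\gamma'}\le CN^{-c(|\boldsymbol\gamma|+|\boldsymbol\gamma'|)}. \tag{11}$$

*For $Pt<100R$ and fixed $p$, we have $\|u_{ba}(t)\|_p\le(\log N)^C$.*

*Proof.* Identify the interior points of the two tuples by the bijection. Joining consecutive points gives two graphs on one vertex set, which consists of the interior points and the $M$ channel labels. Suppose an interior vertex $w$ has neighbours $v_1,v_2$ in one graph and $v_3,v_4$ in the other. By (3),

$$\|x_{v_1}+x_{v_2}-x_{v_3}-x_{v_4}\|\le(K+3)\delta\le\sigma, \tag{12}$$

for the positions in either tuple.

We claim that an interior vertex $v$ whose neighbours differ in the two graphs is special in both tuples. If some interior vertex $w$ is adjacent to $v$ in only one graph, then $v$ has coefficient $\pm1$ in the relation (12) at $w$. Otherwise $v$ has one common neighbour and two different channel neighbours $a,b$. Then (12) at $v$ gives $\|q_a-q_b\|\le\sigma$, which is false for large $N$. This proves the claim.

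An orbit without special points is therefore $\delta$-close to a whole orbit of the other tuple, with the same endpoints, in one of the two directions. For $P=3$ the reverse direction is excluded because the bijection preserves $l$. By Lemma 1(a) the two orbits are equivalent. So an irreducible pair has $k=k(\boldsymbol\gamma)\ge|\boldsymbol\gamma|$ and $k'=k(\boldsymbol\gamma')\ge|\boldsymbol\gamma'|$.

Given $\boldsymbol\gamma$ and $k'$, we now count the possible $\boldsymbol\gamma'$. Record its lengths, its endpoints and its special blocks. For every block that is special, follows a special block or begins an orbit, also record the vertices of $\boldsymbol\gamma$ identified with its first point and with the preceding point. There are at most $(CL)^{8k'}$ records.

A record determines $\boldsymbol\gamma'$. On a block that is not special, $\boldsymbol\gamma'$ follows the graph of $\boldsymbol\gamma$, so it is known to within $\delta$. On a special block, iteration of (3) determines it to within $\delta\Lambda^R\le\delta^{1/2}$. Lemma 1(a) gives uniqueness.

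By Lemma 3, summed over lengths and endpoints, the pairs with given $k,k'$ satisfy

$$\sum A_{\boldsymbol\gamma}^2\le(CL)^{8k'+k}\sigma^{k/800}.$$

The same holds with the tuples exchanged. The Cauchy–Schwarz inequality bounds their contribution to (11) by $\big((CL)^{9/2}\sigma^{1/1600}\big)^{k+k'}$. Since $\sigma\le CN^{-1/(160s)}$, the base is smaller than $N^{-c}$ for large $N$. Summation over $k$ and $k'$ proves (11).

If $Pt<100R$, a tuple has $O(1)$ blocks and $O(\log N)$ points. Recording two vertices for every block shows that it is matched with at most $(\log N)^C$ tuples. Now use (7), (8), Lemma 1(b) and $2AA'\le A^2+A'^2$. ∎

We can now remove the average over potentials. From here on $F$ is again the function (5) for the original $V$.

**Lemma 5.** *For almost every $V$ with $\max_l\|V_l''\|_\infty<1$ and every $\epsilon$ there is $c_1\in(0,\epsilon/3]$ with the following property. Fix $\alpha_0,\epsilon'>0$ and a degree. For all large $N$,*

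$$\Big|\frac1{|\Theta|}\int_\Theta\mathcal P(F)\,d\theta-\mathsf E\,\mathcal P(G)\Big|\le N^{\epsilon'}\Big(\sqrt{\eta/|\Theta|}+N^{-c_1}\Big). \tag{13}$$

*This holds simultaneously for all $\eta$ in (4), all arcs $\Theta$ of length at least $\eta$, and all monomials $\mathcal P$ of that degree in the entries $F_{ab}(\zeta_i;\theta)$ and their conjugates, with $\alpha_0\le\operatorname{Re}\zeta_i\le1/\alpha_0$ and $|\operatorname{Im}\zeta_i|\le\eta^{-1/2}$.*

*Proof.* Let $F^\circ$ be obtained from (5) by replacing $u(t)$ with $\sum I_\gamma$ and keeping only long orbits. Expand $\mathcal P(F^\circ)$. Call a term diagonal if its unconjugated and conjugated orbits can be paired off completely into equivalent pairs.

The diagonal terms do not depend on $\theta$. By (7) we may replace $|I_\gamma|^2$ by $A_\gamma^2$ in them. Terms in which two different pairs use equivalent orbits contribute $O(\max A_\gamma^2)=O(\sigma)$. For $P=1$, an orbit equal to its own reverse satisfies the relation $x_1=x_{n-1}$, so these orbits have polynomially small weight by Lemma 3. What remains is a Wick sum. By Lemma 1(b) and

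$$2\eta\sum_{100R\le Pt\le PL}e^{-\eta(\zeta+\overline{\zeta'})t}=\frac2{\zeta+\overline{\zeta'}}+O(\eta\log N),$$

the diagonal terms sum to $\mathsf E\,\mathcal P(G)$, with an error $O(N^{-c_1})$ in every $L^p$. The exponent $c_1$ does not depend on $p$ or on the degree.

Let $Y$ be the average of the other terms over $\Theta$. If $\bar t$ is the signed sum of the times in a term, the average supplies a factor bounded by

$$\varphi(\bar t)=\min\big(1,\,2/|\Theta||\bar t|\big).$$

Expand $\mathbb E|Y|^{2p}$. Each term consists of $2p$ groups of orbits, one for each factor. By (8) we need only sum absolute values over matched terms. In each such term, pair off equivalent orbits of opposite conjugation for as long as possible, first within groups and then between groups. The orbits left over, if any, form an irreducible matched pair. No group is completely paired within itself. There are boundedly many pairing patterns, so we fix one.

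In a group containing a leftover orbit, bound $\varphi$ by one. By (11), the sum over the leftover orbits gives at least one factor $N^{-c}$ for each such group. Summing a pair over its orbits at fixed time $t$ gives a weight at most $C\eta e^{-2\alpha_0\eta t}$, which is a measure in $t$ of bounded mass.

The factor $\varphi$ of each remaining group depends on the time of at least one pair that links it to another group. Each such time enters at most two factors. The generalized Cauchy–Schwarz inequality [18] therefore bounds the integral of their product by $C$ times the product of their $L^2$ norms. Each squared norm is at most $C\eta\sum_{\bar t}\varphi(\bar t)^2\le C\eta/|\Theta|$. Thus

$$\|Y\|_{2p}\le C\big(\sqrt{\eta/|\Theta|}+N^{-c}\big).$$

The same argument with $\varphi=1$ gives $\|F^\circ_{ab}\|_p\le C$. By Lemma 4, the short orbits contribute at most $\sqrt\eta(\log N)^C$ to $F$ in $L^p$.

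All these bounds hold for arbitrarily large $p$. Apply Markov's inequality on a polynomially fine net of the parameters $\eta,\Theta,\theta,\zeta_i$. The coefficients of our sums are $O(\sqrt N)$, so the estimates extend from the net to all parameter values. The Borel–Cantelli lemma gives (13) for $F^\circ$. It also gives, uniformly, $|F^\circ_{ab}|\le N^{\epsilon'}$ and $|F_{ab}-F^\circ_{ab}|\le N^{\epsilon'-\epsilon/2}$. Since $\epsilon'$ is arbitrary, (13) follows for $F$. Countably many values of $B,\epsilon,\alpha_0,\epsilon'$ suffice. ∎

This brings us to the main result. Let $\mathcal N(\eta)$ be the number of eigenvalues of $\mathcal U$ with $|z_k|<e^{-\eta}$. Let $g_1,\dots,g_M$ be the eigenvalues of the Gaussian matrix $G(1)$.

**Theorem.** *Fix an even $K\ge10$, an integer $s\ge30$, $P\in\{1,3\}$ and $M$ distinct channel points, and let $c=10^{-7}/s$. For almost every choice of the potentials (2) with $\max_l\|V_l''\|_\infty<1$, the following holds. Let $\eta=\eta_N$ satisfy (4) for some $\epsilon>0$, and let $r=r_N$ satisfy $2N\eta r^2\to\kappa^2$ with $0\le\kappa<\infty$. Then, as $N\to\infty$,*

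$$2\eta\,\mathcal N(\eta)\longrightarrow\mathsf E\,\#\{j:|g_j|>\kappa\}. \tag{14}$$

*Moreover, let $\theta$ be uniform on the circle. The points $\zeta_k=(\eta_k+i(\theta-E_k))/\eta$, with $\theta-E_k\in(-\pi,\pi]$, converge in law on $\operatorname{Re}\zeta>0$ to the zeros of $\det(\kappa-G(\zeta))$. All their correlation measures converge vaguely.*

*Proof.* Fix $V$ satisfying Lemma 5, so that only $\theta$ is random. By (13) on the whole circle, all joint moments of $F(\cdot\,;\theta)$ converge to those of $G$. The second moments are locally uniformly bounded, so $F$ converges in law as an analytic function. The matrix $G\Phi$ is conjugate to $\Phi^{1/2}G\Phi^{1/2}$, which has the law of $G$. Since $\Phi$ ranges over a compact set and $\kappa_N\to\kappa$, the function (5) converges in law to $\det(\kappa-G)$. Hurwitz's theorem gives convergence in law of the zeros.

For the remaining claims we must exclude rare large clusters of zeros. Put

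$$m_N=\mathsf E|\det(\kappa_N-G(1))|^2\ge\mathsf E|\det G(1)|^2>0.$$

Let $Z_\ell(\theta)$ be the average of $|f(e^{-\eta+i\theta'})|^2$ over $\theta'\in[\theta,\theta+\ell\eta]$. Let $\ell(\theta)$ be the least $\ell\in\{1,2,4,\dots\}$ with $Z_\ell(\theta)\ge m_N/2$. Applying (13) to short arcs shows that $\sup_\theta\ell(\theta)\le N^{o(1)}$.

By (6) and Wick's formula, the Gaussian counterpart of $Z_\ell$ has variance $O(\ell^{-1/2})$. By Gaussian hypercontractivity its centred moment of order $2p$ is $O(\ell^{-p/2})$. Apply (13) on the whole circle to the polynomial $(Z_\ell-m_N)^{2p}$. For $\ell\le N^{o(1)}$ this gives

$$\operatorname{meas}\{\theta:\ell(\theta)>\ell\}\le C\big(\ell^{-p/2}+N^{-c_1/2}\big).$$

Together, these two facts bound every moment of $\ell(\theta)$ uniformly in $N$.

Let $Q$ be a compact rectangle in $\operatorname{Re}\zeta>2\alpha_0$ containing $1$, and let $Q_\theta$ be its image under $\zeta\mapsto e^{i\theta-\eta\zeta}$. In the disc $|z|<e^{-\alpha_0\eta}$ the Poisson–Jensen formula reads $\log|f|=h_+-h_-$. Here $h_+$ is the Poisson integral of $\log^+|f|$, and $h_-\ge0$ is the Poisson integral of $\log^-|f|$ plus the Green potential of the zeros.

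On the arc defining $Z_{\ell(\theta)}$ choose $z_*$ with $|f(z_*)|^2\ge m_N/2$. Then $h_-(z_*)\le h_+(z_*)+C$. The hyperbolic distance from $z_*$ to any point of $Q_\theta$ is at most $2\log\ell(\theta)+C$. Harnack's inequality and the explicit Green function of the disc therefore give

$$\#\{\text{zeros in }Q_\theta\}+\|h_+\|_{L^2(Q)}+\|h_-\|_{L^2(Q)}\le C\,\ell(\theta)^4\big(1+h_+(e^{-\eta+i\theta})\big),$$

with the norms taken in the variable $\zeta$. By (13) on the boundary circle, $h_+(e^{-\eta+i\theta})$ has bounded moments of all orders. So the left side does too. This proves convergence of the correlation measures, and also uniform integrability of $\int_Q\log|f|$.

Finally, consider the convex function

$$\Psi_N(\alpha)=\frac1{2\pi}\int_0^{2\pi}\log|f(e^{-\eta\alpha+i\theta})|\,d\theta .$$

We have shown that its integrals over compact intervals converge to those of

$$\Psi(\alpha)=\mathsf E\log|\det(\kappa-G(\alpha))|=\mathsf E\sum_j\log\max(\kappa,\alpha^{-1/2}|g_j|).$$

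The last equality uses the scaling in (6) and invariance of $G$ under a phase. By convexity, the one-sided derivatives of $\Psi_N$ at $1$ converge to $\Psi'(1)=-\frac12\mathsf E\,\#\{j:|g_j|>\kappa\}$. By Jensen's formula the right derivative equals $-\eta\,\mathcal N(\eta)$. This is (14). ∎

Let us compare (14) with (1). For broken TRS, $G(1)$ is a Ginibre matrix. The set of $|g_j|^2$ is then distributed as independent Gamma variables of shapes $1,\dots,M$ [19]. Since $y=N\eta$ and $y(\tau-1)\to\kappa^2$, the theorem gives

$$\frac{\mathcal N(\eta)}N\sim\frac1{2y}\sum_{j=1}^M\int_{y(\tau-1)}^\infty\frac{t^{j-1}e^{-t}}{(j-1)!}\,dt\sim\int_y^\infty\rho(y')\,dy'.$$

For the second step, differentiate in $y$: minus the derivative of the middle expression is (1) with its upper limit replaced by infinity, which is an exponentially small change. Thus a single map reproduces both the power law and the shape of its cutoff. For $\kappa=0$ the limiting process is determinantal by [6], with kernel

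$$\frac M\pi\,\frac{(4\operatorname{Re}\zeta\,\operatorname{Re}\zeta')^{(M-1)/2}}{(\zeta+\overline{\zeta'})^{M+1}} .$$

For preserved TRS and $\kappa=0$, the right side of (14) is again $M$. This confirms, for these maps, the expectation in [2] that the tail does not depend on the symmetry. The cutoff does depend on it. For one channel the right side of (14) is $e^{-\kappa^2/2}$ with TRS and $e^{-\kappa^2}$ without.

The theorem also shows how the Moldauer–Simonius divergence arises in one system. For a map the relation is the identity $\sum_k\Gamma_k=-M\ln(1-T)$, which follows from $|\det\mathcal U|=r^M$ and says nothing about how the total width is shared. Since (14) holds for every admissible sequence, it is uniform in $\eta$. At $r=0$ and for $\epsilon<c$, integration gives

$$\sum_{N^{-c}\le\eta_k\le N^{-\epsilon}}\Gamma_k=(M+o(1))(c-\epsilon)\ln N .$$

Every logarithmic interval of widths in this range carries the same share.

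We close with the limits of the result. The exponent $c$ is very small and has not been optimized. The theorem describes about $N^c$ of the $N$ resonances, and it does not reach the crossover region $y\sim1$ of (1). It concerns almost every potential of finite smoothness and exhibits no particular one. Lemma 4 estimates reconnected orbits in absolute value, so reaching the crossover would require control of the cancellations among them predicted in [10].

**References**

[1] Y. V. Fyodorov, D. V. Savin, arXiv:2606.10957.

[2] Y. V. Fyodorov, H.-J. Sommers, JETP Lett. 63 (1996) 1026.

[3] Y. V. Fyodorov, B. A. Khoruzhenko, Phys. Rev. Lett. 83 (1999) 65.

[4] H.-J. Sommers, Y. V. Fyodorov, M. Titov, J. Phys. A 32 (1999) L77.

[5] K. Życzkowski, H.-J. Sommers, J. Phys. A 33 (2000) 2045; Y. V. Fyodorov, H.-J. Sommers, JETP Lett. 72 (2000) 422.

[6] Y. Peres, B. Virág, Acta Math. 194 (2005) 1; M. Krishnapur, Ann. Probab. 37 (2009) 314.

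[7] P. J. Forrester, J. R. Ipsen, Probab. Theory Relat. Fields 175 (2019) 833.

[8] M. Shcherbina, T. Shcherbina, arXiv:2112.04455.

[9] J. H. Hannay, A. M. Ozorio de Almeida, J. Phys. A 17 (1984) 3429; M. V. Berry, Proc. R. Soc. A 400 (1985) 229.

[10] M. Sieber, K. Richter, Phys. Scr. T90 (2001) 128; S. Müller, S. Heusler, P. Braun, F. Haake, A. Altland, Phys. Rev. Lett. 93 (2004) 014103. For the counting of such orbits in symbolic dynamics see B. Gutkin, V. Osipov, Nonlinearity 26 (2013) 177.

[11] F. Faure, Ann. Inst. Fourier 57 (2007) 2525.

[12] M. Ingremeau, M. Vogel, arXiv:2306.11617.

[13] J. Moy, arXiv:2610.09046 and arXiv:2610.09869.

[14] Y. Bonthonneau, arXiv:1505.02600 and arXiv:1512.05794, extending work of Selberg.

[15] J. H. Hannay, M. V. Berry, Physica D 1 (1980) 267; M. Basilio de Matos, A. M. Ozorio de Almeida, Ann. Phys. 237 (1995) 46; P. A. Boasman, J. P. Keating, Proc. R. Soc. A 449 (1995) 629.

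[16] X. Bressaud, C. Liverani, Ergodic Theory Dynam. Systems 22 (2002) 129; D. Dolgopyat, Trans. Amer. Math. Soc. 356 (2004) 1637. For stability under perturbation of the map see S. Gouëzel, C. Liverani, Ergodic Theory Dynam. Systems 26 (2006) 189.

[17] F. Deloup, V. Turaev, J. Pure Appl. Algebra 208 (2007) 153.

[18] H. Finner, Ann. Probab. 20 (1992) 1893.

[19] E. Kostlan, Linear Algebra Appl. 162–164 (1992) 385.
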